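\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Lower bounds for variable selection by empirical priors and other model-by-model scores in linear regression with unknown error variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical priors select the true model in sparse linear regression under a condition of the form $\kappa((2+\epsilon)s^\star)^2\min_{j\in S^\star}\beta_j^{\star2}\ge K\sigma_0^2\log p$. Here $\kappa$ is the sparse singular value of the design and $\epsilon>0$, although identifiability needs only $\epsilon=0$. We determine the cost of reducing $\epsilon$. Let $p\ge n$, let the error variance be unknown in $[1,2]$, and let the sparsity be at most $\bar s$, where $\bar s\log p=o(n)$ and $\bar s\le p^{1-\delta}$. For designs whose singular value above is at least $\omega\sqrt n$, put $\Lambda=\min\{\bar s,1/\epsilon,1/\omega\}$. If $K\ge1$ is below a small multiple of $\Lambda$, the worst-case posterior probability of the true model tends to zero for every prior on the model size. If $K$ is above a large multiple of $\Lambda$ and $\Lambda\bar s\log p=o(n)$, a truncated geometric prior makes it tend to one. The obstruction is not special to empirical priors. When $\epsilon=\omega=0$, every posterior or criterion that scores a model by the response and that model's own columns needs $K$ at least of order $\bar s$, whereas a constant suffices for a rule based on $F$-tests. The proof constructs a Condorcet cycle of regression models.
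\end{abstract}

\section{Introduction}

Empirical priors, which center the coefficients of each model at their least squares estimate, were developed for sparse problems in \cite{MW14}, \cite{MMW17} and \cite{MT20}. Fang and Ghosh \cite{FG22} carried the theory over to an unknown error variance. Their selection result (Theorem 3 and Corollary 1 of \cite{FG22}) asks the $s^\star$ nonzero coefficients to exceed a constant multiple of $\sqrt{\log p}/\kappa(C's^\star)$. Here $\kappa(t)$ is the smallest singular value among submatrices of the design with at most $t$ columns, and $C'>2$. The order $C's^\star$ comes from their bound on the posterior model size. Identifiability of $s^\star$-sparse vectors only requires $\kappa(2s^\star)>0$.

The same excess appears elsewhere. Write the condition as
\begin{equation}\label{eq:betamin}
\kappa\big((2+\epsilon)s^\star\big)^2\,\min_{j\in S^\star}\beta_j^{\star2}\ \ge\ K\sigma_0^2\log p .
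\end{equation}
The closest earlier work is by Arias-Castro and Lounici \cite{AL14}. For known variance, they prove consistency of exponential weights with $K$ of order $1/\epsilon$, and they note that $\epsilon=0$ is allowed when $s^\star$ is known. Shen, Pan, Zhu and Zhou \cite{SPZZ13} likewise assume more for $L_0$-penalized regression than for its constrained version. The information-theoretic bounds of \cite{W09} and \cite{GA25} do not decide whether the excess is needed, because they apply to all procedures and so only force $K$ to be of constant order. In particular, the optimality of penalized subset selection for unknown sparsity in \cite{GA25} is relative to an eigenvalue condition on all candidate models, including those larger than the true one.

We show that the excess is needed, and that changing the prior does not remove it. Suppose that $s^\star\le\bar s$ and $\kappa((2+\epsilon)s^\star)\ge\omega\sqrt n$, and let $\Lambda=\min\{\bar s,1/\epsilon,1/\omega\}$. Under the growth conditions stated in Sections 3 and 4, the best choice of prior on the model size makes the posterior of \cite{FG22} uniformly consistent exactly when $K$ is at least of order $\Lambda$. Our main result concerns every \emph{local} rule, meaning one that scores a model using only the response and the columns in that model. When $\omega=0$, all such rules need $K$ at least of order $\min\{\bar s,1/\epsilon\}$. Thus the factor $1/\epsilon$ of \cite{AL14} is optimal for a class that contains the usual Bayesian posteriors and information criteria. At $\epsilon=0$ they need coefficients larger by a factor of order $\sqrt{\bar s}$ than a simple test-based rule does.

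The main new step is the construction of three models which form a cycle. For each of them there is a design in which it is true and the next one is a competitor. Up to a negligible error in total variation, a model presents the same data to its score in both of its roles. A consistent score would have to rank each model above the next, which is impossible. This last observation is Condorcet's voting paradox (see \cite{U64}). We know of no earlier use of it for variable selection. A different lower bound for a class of methods is given in \cite{ZWJ17}; it concerns the prediction error of local minima under separable penalties.

Section 2 describes the model and the class of local rules. The lower bounds are stated in Section 3 and the upper bounds in Section 4. Section 5 contains the proofs, and Section 6 discusses what remains open.

\section{The Model}

We observe
\[
y=X\beta^\star+\sigma_0z,\qquad z\sim N_n(0,I_n),
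\]
where every column of the $n\times p$ matrix $X$ has norm $\sqrt n$. For $S\subseteq\{1,\dots,p\}$, let $X_S$ be the corresponding submatrix, $P_S$ the projection onto its column space, and $\RSS_S=\|(I-P_S)y\|^2$.

\subsection{The prior and the posterior distribution}

The prior of \cite{MMW17,FG22} gives a model $S$ with $X_S$ of full column rank the weight $\binom{p}{|S|}^{-1}f_n(|S|)$. Given $S$ and $\sigma^2$, the vector $\beta_S$ is normal, centered at the least squares estimate, with covariance $\sigma^2\gamma^{-1}(X_S^\top X_S)^{-1}$. The variance has an inverse gamma prior with parameters $a_0,b_0$, and the likelihood is raised to a power $\alpha$. This leads to
\begin{equation}\label{eq:post}
\pi^n(S)\propto\binom{p}{|S|}^{-1}f_n(|S|)\Big(\frac{\gamma}{\alpha+\gamma}\Big)^{|S|/2}\Big\{b_0+\frac\alpha2\RSS_S\Big\}^{-(a_0+\alpha n/2)}.
\end{equation}
We also use the version in which $\sigma^2$ is fixed at the working value $1$, which need not equal $\sigma_0^2$:
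\begin{equation}\label{eq:post1}
\pi^n(S)\propto\binom{p}{|S|}^{-1}f_n(|S|)\Big(\frac{\gamma}{\alpha+\gamma}\Big)^{|S|/2}\exp\Big\{-\frac\alpha2\RSS_S\Big\}.
\end{equation}
The standard prior on the size is
\begin{equation}\label{eq:geom}
f_n(s)\propto(cp^a)^{-s},\qquad s=0,\dots,R.
\end{equation}
The constants $\alpha\in(0,1)$ and $\gamma,a_0,b_0,c>0$ are fixed. In \cite{FG22}, $R$ is the rank of $X$. We treat $R$ as a cutoff and do not restrict the rank unless we say so.

\subsection{Local selection rules}

A selection rule $\pi^n$ is \emph{local} if there are measurable functions $W_S=W_S(y,X_S)$, one for each $S$, such that one of the following holds.
\begin{itemize}
\item[(i)] $W_S\in[0,\infty)$ and $\pi^n(S)=W_S/\sum_TW_T$, with $0/0=0$.
\item[(ii)] $W_S\in[-\infty,\infty]$ and $\pi^n$ is the point mass at the maximizer of $W_S$, with ties broken by a fixed ordering of the subsets.
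\end{itemize}
The functions are otherwise arbitrary. They may depend on the labels in $S$, on $n$ and $p$, and on all the parameters of the class $\Theta(K)$ defined below.

Both \eqref{eq:post} and \eqref{eq:post1} are local. So is any ordinary or fractional posterior in which the prior weight of $S$ and the prior of $(\beta_S,\sigma^2)$ given $S$ do not involve the columns outside $S$. Examples are $g$-priors and their mixtures, and the Laplace priors of \cite{CSV15}. Case (ii) contains the modes of these posteriors, AIC, BIC, extended BIC, $L_0$ penalties of any shape, and cross-validation over subsets.

\subsection{Tail bounds}

\begin{lemma}\label{lem:chi}
For $x>0$, both $P(\chi^2_d>d+2\sqrt{dx}+2x)$ and $P(\chi^2_d<d-2\sqrt{dx})$ are at most $e^{-x}$.
\end{lemma}
\noindent Proof: See Lemma 1 of \cite{LM00}.

\begin{lemma}\label{lem:sv}
Let $d\le n$ and $x>0$. The smallest singular value of an $n\times d$ matrix of independent standard normal variables is at least $\sqrt n-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$.
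\end{lemma}
\noindent Proof: See Theorem II.13 of \cite{DS01}.

\subsection{Notations}

Write $S_v$ for the support of $v$, $S^\star=S_{\beta^\star}$, $s^\star=|S^\star|$ and $\ell=\log p$. For real $t\ge1$, let
\[
\kappa(t)=\inf\{\|Xv\|/\|v\|:0<|S_v|\le t\}.
\]
Fix an integer $\bar s\ge1$, numbers $\epsilon,\omega\in[0,1]$ and $K\ge1$, all of which may depend on $n$. Let $\Theta(K)$ be the set of triples $(X,\beta^\star,\sigma_0)$ that satisfy \eqref{eq:betamin} together with
\[
1\le\sigma_0^2\le2,\qquad 1\le s^\star\le\bar s,\qquad \kappa\big((2+\epsilon)s^\star\big)\ge\omega\sqrt n .
\]
The choice $\omega=0$ corresponds to \cite{AL14} and \cite{FG22}, where the singular value need only be positive. With $1/0=\infty$, define
\[
\Lambda=\min\{\bar s,\,1/\epsilon,\,1/\omega\},\qquad
\mathcal C(\pi^n,K)=\inf_{\Theta(K)}E\,\pi^n(S^\star).
\]
Uniform selection consistency means $\mathcal C(\pi^n,K)\to1$.

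\section{Lower bounds for selection consistency}

\noindent\textbf{Regularity conditions:}\\
(B1) $p\ge n$ and $\bar s\log p=o(n)$.\\
(B2) $\bar s\le p^{1-\delta}$ for a fixed $\delta\in(0,1)$.

\medskip
Put $c_\delta=10^{-8}\delta^2$. We have not tried to optimize any numerical constant. The first theorem applies to all local rules.

\begin{theorem}\label{thm:local}
Assume (B1) and (B2). The following holds for all large $n$. If $L\ge2$ is an integer and
\begin{equation}\label{eq:Krange}
1\le K\le c_\delta\min\Big\{\frac{\bar s}{L},\ \frac1{L\epsilon},\ \omega^{-1+1/(2^L-1)}\Big\},
\end{equation}
then every local rule satisfies
\[
\mathcal C(\pi^n,K)\le\frac{L}{L+1}+\frac2p .
\]
\end{theorem}

The proof uses a cycle of at most $L+1$ models. Three models suffice when $\omega=0$, and longer cycles allow better conditioned designs.

\begin{remark}
All true models in the proof have size between $\bar s/2$ and $\bar s$, so knowing the order of the sparsity does not help. Their error variances are $1$ and $1+O(\bar s\ell/n)$. If $\bar s\ell=o(\sqrt n)$, the two laws of the error vector merge in total variation. The theorem then also holds for known $\sigma_0=1$, with $o(1)$ in place of $2/p$.
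\end{remark}

For the empirical prior, the factors involving $L$ disappear and the failure is complete.

\begin{theorem}\label{thm:emp}
Assume (B1), (B2) and $1\le K\le c_\delta\Lambda$. For every sequence of priors $f_n$ on the model size, chosen without reference to the data, the posteriors \eqref{eq:post} and \eqref{eq:post1} satisfy $\mathcal C(\pi^n,K)\to0$. This remains true if $\Theta(K)$ is restricted to designs of rank at most $R$, for any $R\le n$ with $\bar s\log p=o(R)$.
\end{theorem}

\begin{remark}
Take $\epsilon=\omega=0$ and $\bar s\to\infty$. Theorem \ref{thm:emp} shows that the selection consistency in \cite{FG22} fails if $\kappa(C's^\star)$ is replaced by $\kappa(2s^\star)$, however large the constant in the signal condition is made. The last sentence of the theorem covers designs that obey the rank condition $R\log p=o(n)$ of that paper.
\end{remark}

\section{Matching upper bounds}

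In this section (B2) is not needed. We use the following condition on the cutoff.

\medskip\noindent
(B3) $\bar s\le R$ and $R\log p=o(n)$.

\begin{theorem}\label{thm:upper}
Assume (B1) and (B3). Use the prior \eqref{eq:geom} with $a=1000\Lambda$, and let $K\ge20000\Lambda/\alpha$. Then the posterior \eqref{eq:post1} satisfies $\mathcal C(\pi^n,K)\to1$. If also $\Lambda\bar s\log p=o(n)$, so does the posterior \eqref{eq:post}.
\end{theorem}

\begin{remark}
The extra condition follows from (B1) when $\epsilon$ or $\omega$ is bounded away from zero. For known variance, the terms $1/\epsilon$ and $\bar s$ in $\Lambda$ are essentially contained in \cite{AL14}. The term $1/\omega$ is new. It gives consistency under a condition of order exactly $2s^\star$, without knowledge of $s^\star$. Its proof counts the slightly larger models that nearly reproduce $X\beta^\star$.
\end{remark}

For comparison we record an elementary benchmark, built from multiple $F$-tests in the manner of \cite{BHL03}. Call a set $S$ with $|S|\le R$ \emph{accepted} if
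\[
\RSS_S-\RSS_T\le40\,|T\setminus S|\,\ell\,\RSS_T/n\qquad\text{for all }T\supset S\text{ with }|T|\le2R .
\]
Let $\hat S$ be an accepted set of smallest size, or the empty set if there is none. Acceptance of $S$ depends on columns outside $S$.

\begin{proposition}\label{prop:test}
Assume (B1) and (B3). For all $\epsilon,\omega\in[0,1]$ and $K\ge240$, $P(\hat S=S^\star)\to1$ uniformly over $\Theta(K)$.
\end{proposition}

\begin{corollary}
Assume (B1) and (B2). Some rule is uniformly consistent for $K\ge240$, and some local rule is uniformly consistent for $K\ge40000\Lambda$. No local rule is uniformly consistent in either of the following cases.
\begin{itemize}
\item[(i)] $\omega=0$ and $1\le K\le\frac12c_\delta\min\{\bar s,1/\epsilon\}$. In this case $\mathcal C(\pi^n,K)\le2/3+o(1)$.
\item[(ii)] $\epsilon=0$, $\omega>0$ is fixed, $\bar s\to\infty$ and $1\le K\le c_\delta/(3\omega)$.
\end{itemize}
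\end{corollary}
\noindent Proof: Use Proposition \ref{prop:test}, and Theorem \ref{thm:upper} for \eqref{eq:post1}, with $R=\bar s$ and $\alpha=1/2$. For (i), take $L=2$ in Theorem \ref{thm:local}. For (ii), take a fixed $L$ with $\omega^{1/(2^L-1)}\ge1/3$.

\section{Proofs}

\noindent\textbf{Proof of Theorem \ref{thm:local}:}

We construct models $F_0,\dots,F_J$ of slowly increasing size, with $J\le L$. In experiment $i$, the model $F_i$ is true and $F_{i+1}$ is a competitor, where $F_{J+1}=F_0$. The models $F_1,\dots,F_J$ explain the same part of $y$, and $F_0$ explains slightly less. In experiment $J$ the difference is signal. In experiment $0$ it is noise, which $F_1$ fits because its columns are picked from a large dictionary. Trading signal against error variance in this way is familiar from detection lower bounds; see \cite{V12}.

\medskip\noindent\emph{Step 1: parameters.}
Set
\[
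H=\frac{3\cdot10^6K}{\delta^2},\quad q=H^{1/(2^{L-1}-1)},\quad \lambda=\frac1{H\sqrt q},\quad
\theta^2=\frac{\delta^2\ell}{128n},\quad \rho=\frac{\theta\sqrt H}{\lambda}.
\]
By \eqref{eq:Krange}, $24H$ is at most the minimum appearing there. Since $\lambda=H^{-(2^L-1)/(2^L-2)}$, we get
\begin{equation}\label{eq:par}
24\omega\le\lambda\le1/H,\qquad L\le\bar s/H,\qquad L\epsilon\le1/H .
\end{equation}
For $i\ge1$ let $h_i^2=\max\{1,\,H2^{1-i}q^{1-2^{i-1}}\}$. This sequence is nonincreasing, with $h_1^2=H$ and $h_L=1$. Let $J\in\{2,\dots,L\}$ be the first index with $h_J=1$. Put $h_0=1$, and $\zeta_i=2^{-i}/H$ for $i\ge0$. For $1\le i<J$ we have $h_{i+1}^2/h_i^4\ge2^{i-2}/(Hq)$, so that
\begin{equation}\label{eq:ladder}
\zeta_i\,h_{i+1}^2/h_i^2\ge\lambda^2h_i^2/4 .
\end{equation}
The model sizes are
\[
t_0=\lceil\bar s/2\rceil,\qquad t_{i+1}=t_i+\lceil(\epsilon+\zeta_i)\bar s\rceil\quad(0\le i<J).
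\]
By \eqref{eq:par}, $M=t_J-t_0$ satisfies $\bar s/H\le M\le L\epsilon\bar s+2\bar s/H+L\le4\bar s/H$. Hence $H\le\bar s/2\le t_i\le\bar s$ for all $i$.

\medskip\noindent\emph{Step 2: the models.}
We describe one row of the data by centered, jointly normal variables. The $n$ rows are independent copies, and we use the same letter for a variable and for the resulting vector in $\mathbb R^n$. A \emph{new simplex} of size $t$ is a family $(\xi_j-\bar\xi)_{j\le t}$, where the $\xi_j$ are standard normal and independent of each other and of all earlier variables.

Let $z,g_0,g_1,\dots,g_{t_J}$ be independent standard normal variables, and put
\[
\mu=\rho\sum_{j=1}^{t_J}g_j,\qquad y=\mu+z,\qquad F_J=(g_1,\dots,g_{t_J}).
\]
Choose $\phi\in(0,\pi/2)$ such that
\[
\sin^2\phi=\frac{t_1\theta^2}{(M+1)\rho^2}=\frac{\lambda^2t_1}{H(M+1)}\in[\lambda^2/10,\lambda^2].
\]
The model $F_0$ merges the last $M+1$ columns of $F_J$ into one slightly perturbed column:
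\[
F_0=(g_1,\dots,g_{t_0-1},g'),\qquad
g'=\frac{\cos\phi}{\sqrt{M+1}}\sum_{j=t_0}^{t_J}g_j+g_0\sin\phi .
\]
Its entries are independent standard normal variables. The regression of $\mu$ on $F_0$ is
\[
\mu_0=\rho\sum_{j=1}^{t_0-1}g_j+\rho\sqrt{M+1}\,\cos\phi\;g'.
\]
All these coefficients are at least $\rho$, and $t_0\rho^2\le\Var\mu_0\le t_J\rho^2$. The remainder $\nu=\mu-\mu_0$ is independent of $F_0$ and has variance $t_1\theta^2$.

For $1\le i\le J$, put $\rho_i=\rho\sqrt{t_J/t_i}/h_i\ge\rho/h_i$ and
\begin{equation}\label{eq:frame}
F_i=\Big(u^{(i)}_j+\frac{\mu}{\rho_it_i}\Big)_{j\le t_i}.
\end{equation}
For $i=J$ take $u_j^{(J)}=g_j-\mu/(\rho t_J)$, which agrees with the earlier definition. For $1<i<J$ take a new simplex. For $i=1$ take two new simplices $u,u'$ and set
\[
u_j^{(1)}=\sqrt{1-\eta^2}\,u_j+\eta u_j',\qquad \eta=\theta/\rho_1,\qquad \eta^2=\lambda^2t_1/t_J\in[\lambda^2/2,\lambda^2].
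\]
The families $u^{(1)},\dots,u^{(J)}$ each have the law of a simplex, and they are independent of each other and of $\mu$. In each $F_i$ with $i\ge1$, $\mu$ is $\rho_i$ times the sum of the entries.

We need a second description of $F_1$. Let $w_j=u_j'+\nu/(\theta t_1)$. Computing covariances shows that the $w_j$ are independent standard normal variables, independent of $(F_0,u,z)$. Moreover,
\begin{equation}\label{eq:second}
F_1=\Big(\sqrt{1-\eta^2}\,u_j+\frac{\mu_0}{\rho_1t_1}+\eta w_j\Big)_{j\le t_1},\qquad
y=\mu_0+e,\qquad e=z+\theta\sum_{j=1}^{t_1}w_j .
\end{equation}

\medskip\noindent\emph{Step 3: the experiments.}
Choose disjoint sets of labels $G_1,\dots,G_{t_1}\subset\{1,\dots,p\}$, each of size $N=\lfloor p/(2\bar s)\rfloor$. Draw $I_j$ uniformly from $G_j$, independently of everything else, and give the $j$th entry of $F_1$ the label $I_j$. Give $F_2,\dots,F_J$ fixed labels, alternating between two further disjoint blocks of size $\bar s$. In $F_0$, the variables $g_j$ keep their labels from $F_J$, and $g'$ receives one more unused label. There are enough labels for large $n$. Write $S_i$ for the label set of $F_i$.

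For $1\le i\le J$, the design of experiment $i$ contains $F_i$ and $F_{i+1}$ at their labels. The design of experiment $0$ contains $F_0$ at its labels and, at each label $l\in G_j$, the dictionary column
\begin{equation}\label{eq:dict}
\sqrt{1-\eta^2}\,u_j+\frac{\mu_0}{\rho_1t_1}+\eta w_l',
\end{equation}
where the $w_l'$ are new independent standard normal variables. In every experiment, the remaining columns are new independent standard normal variables. Finally, each column is rescaled to norm $\sqrt n$. The response is always $y$.

Given the design and the labels, experiment $i$ is a normal linear model with support $S_i$. For $i\ge1$ its error is $z$. For $i=0$ its error is $e$, which is independent of that design and has variance $1+t_1\theta^2\in[1,2]$ for large $n$.

\medskip\noindent\emph{Step 4: population eigenvalues.}
Condition on the labels, and let $\Sigma_i$ be the covariance of a row of design $i$ before rescaling. Its diagonal entries lie in $[1,2]$. Indeed, the entries of \eqref{eq:frame} have variance $1+(h_i^2-1)/t_i$, and the middle term of \eqref{eq:dict} has variance between $H/(2t_1)$ and $H/t_1$. We claim that
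\begin{equation}\label{eq:pop}
Q:=x^\top\Sigma_ix\ge\frac{\lambda^2h_i^2}{36}\|x\|^2\qquad\text{whenever }|S_x|\le(2+\epsilon)t_i .
\end{equation}
Since $\lambda h_i\le1$, we may assume that $x$ vanishes on the remaining independent columns.

Two observations will be used. First, for $i<J$,
\begin{equation}\label{eq:zeros}
(2+\epsilon)t_i\le t_i+t_{i+1}-\zeta_i\bar s .
\end{equation}
Second, suppose $v\in\mathbb R^t$, $t\le\bar s$, has mean $\bar v$ and at least $\zeta\bar s/2$ zero entries. The Cauchy--Schwarz inequality gives $t\bar v^2\le(1-\zeta/2)\|v\|^2$, so
\begin{equation}\label{eq:cs}
t\bar v^2\le\|v\|^2\le(2/\zeta)\|v-\bar v\mathbf 1\|^2 .
\end{equation}

\emph{Case $i=J$.} The covariance matrix of $(g_1,\dots,g_{t_J},g')$ has smallest eigenvalue $1-\cos\phi\ge\frac12\sin^2\phi\ge\lambda^2/20$.

\emph{Case $1\le i<J$.} Let $v$ and $v'$ be the parts of $x$ on $F_i$ and $F_{i+1}$. Then
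\[
Q=\|v-\bar v\mathbf 1\|^2+\|v'-\bar v'\mathbf 1\|^2+\big(h_i\sqrt{t_i}\,\bar v+h_{i+1}\sqrt{t_{i+1}}\,\bar v'\big)^2 .
\]
Put $\Gamma=h_i^2/h_{i+1}^2\ge1$. By \eqref{eq:zeros}, one of $v,v'$ has at least $\zeta_i\bar s/2$ zeros. If it is $v$, then \eqref{eq:cs} gives $t_i\bar v^2\le\|v\|^2\le2Q/\zeta_i$, and
\[
\|v'\|^2\le Q+t_{i+1}\bar v'^2\le3Q+2\Gamma t_i\bar v^2\le3Q+4\Gamma Q/\zeta_i .
\]
If it is $v'$, the same bounds hold with the roles exchanged, because $1/\Gamma\le\Gamma$. Thus $\|x\|^2\le9\Gamma Q/\zeta_i$, and \eqref{eq:ladder} gives \eqref{eq:pop}.

\emph{Case $i=0$.} Let $v$ and $v'$ be the parts of $x$ on $F_0$ and on the dictionary, and put $V_j=\sum_{l\in G_j}v_l'$. Then
\[
Q=\Var\big(F_0v+\bar V\mu_0/\rho_1\big)+(1-\eta^2)\|V-\bar V\mathbf 1\|^2+\eta^2\|v'\|^2 .
\]
In particular $\|v'\|^2\le2Q/\lambda^2$. The vector $(v,V)$ has at most $|S_x|$ nonzero entries. By \eqref{eq:zeros}, one of $v,V$ therefore has at least $\bar s/(2H)$ zeros.

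Suppose it is $v$. The coefficients of $\mu_0$ are at least $\rho$ and $\Var\mu_0\le\bar s\rho^2$. Hence the squared correlation of $F_0v$ and $\mu_0$ is at most $1-1/(2H)$, which gives $\|v\|^2\le2HQ$. Suppose instead it is $V$. Then \eqref{eq:cs} gives $t_1\bar V^2\le4HQ$, and
\[
\|v\|^2=\Var(F_0v)\le2Q+2\Var(\bar V\mu_0/\rho_1)\le2Q+2Ht_1\bar V^2\le10H^2Q .
\]
As $H\le1/\lambda$, both alternatives give $\|x\|^2\le12Q/\lambda^2$. This proves \eqref{eq:pop}.

\medskip\noindent\emph{Step 5: the experiments belong to $\Theta(K)$.}
Let $X^0$ be design $i$ before rescaling. Apply Lemma \ref{lem:sv}, with deviation $\sqrt n/4$, to every set of $3\bar s$ columns, and apply Lemma \ref{lem:chi} to every column. By (B1), outside an event of probability $p^{3\bar s}e^{-n/32}+pe^{-n/8}\le1/p$,
\[
\|X^0x\|^2\ge\tfrac n4\,x^\top\Sigma_ix\quad\text{for }|S_x|\le3\bar s,\qquad
\tfrac n4\le\|X_j^0\|^2\le4n\quad\text{for all }j .
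\]
Rescaling then changes each column and each coefficient by a factor between $1/2$ and $2$. The rescaled experiment therefore satisfies
\[
\kappa((2+\epsilon)t_i)^2\ge\frac{n\lambda^2h_i^2}{576}\ge n\omega^2,\qquad
\min_{j\in S_i}\beta_j^{\star2}\ge\frac{\rho^2}{4h_i^2}.
\]
Consequently
\begin{equation}\label{eq:member}
\kappa((2+\epsilon)t_i)^2\min_{j\in S_i}\beta_j^{\star2}\ge\frac{nH\theta^2}{2304}\ge8K\ell\ge4K\sigma_0^2\ell .
\end{equation}
So experiment $i$ belongs to $\Theta(K)$ with probability at least $1-1/p$. Let $\pi_i^n$ denote the rule applied in experiment $i$. Averaging over the design and the labels gives
\begin{equation}\label{eq:avg}
E\{1-\pi_i^n(S_i)\}\le1-\mathcal C(\pi^n,K)+1/p .
\end{equation}

\medskip\noindent\emph{Step 6: the dictionary contains a copy of $F_1$.}
We select labels $\hat I_j\in G_j$ such that the laws of
\begin{equation}\label{eq:tv}
\big(F_0,u,e,(\hat I_j,w'_{\hat I_j})_{j\le t_1}\big)\quad\text{and}\quad\big(F_0,u,e,(I_j,w_j)_{j\le t_1}\big)
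\end{equation}
are within $1/p$ in total variation. The tool is rejection sampling, as used to simulate correlated variables in \cite{HJMR10}.

Let $P'$ have density $\varphi$ with respect to $P$, and let $A>0$. Take $N$ independent draws from $P$, and mark a draw $\xi$ with probability $\varphi(\xi)\mathbf 1\{\varphi(\xi)\le A\}/A$. Select uniformly among the marked draws, or among all draws if none is marked. Given that some draw is marked, the selected index is uniform and the selected value is independent of it, with law $P'(\cdot\mid\varphi\le A)$. If $P'(\varphi>A)\le1/2$, each draw is marked with probability at least $1/(2A)$. Hence the total variation distance of the selected pair from $\mathrm{Uniform}\otimes P'$ is at most
\begin{equation}\label{eq:rej}
2P'(\varphi>A)+e^{-N/(2A)} .
\end{equation}
This bound is trivial if $P'(\varphi>A)>1/2$.

Let $\sigma_j^2=1+(t_1-j+1)\theta^2$, $\tau_j=\theta/\sigma_j$ and $e_j=(e-\theta\sum_{l<j}w_l)/\sigma_j$. By \eqref{eq:second}, given $(F_0,u,e)$ and the earlier pairs, $w_j$ has law $N_n(\tau_je_j,(1-\tau_j^2)I_n)$. Let $\varphi_j$ be the density of this law with respect to $N_n(0,I_n)$. Each row contributes to $\log\varphi_j(w_j)$ an independent term
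\[
-\tfrac12\log(1-\tau_j^2)+\tfrac12(w-\xi)(w+\xi),
\]
where $w$ and $\xi$ are standard normal with correlation $(1-\tau_j^2)^{1/2}$. The second summand is distributed as $\tau_j$ times a product of two independent standard normal variables. With $k=8/\delta$ and $n$ large, it follows that
\[
E\,\varphi_j(w_j)^k=(1-\tau_j^2)^{-kn/2}(1-k^2\tau_j^2)^{-n/2}\le e^{2k^2n\theta^2}=p .
\]
For $A=p^{\delta/2}$, Markov's inequality gives $P(\varphi_j(w_j)>A)\le p^{-3}$.

Now apply the selection to $(w_l')_{l\in G_j}$ for $j=1,\dots,t_1$ in turn, computing $\varphi_j$ from $e$ and the vectors already selected. Replace the transition kernels one at a time. This bounds the distance between the laws in \eqref{eq:tv} by the sum over $j$ of the expectation of \eqref{eq:rej} under the second law. By (B2), $N\ge p^\delta/4$ for large $n$, so this sum is at most
\[
\bar s\,\{2p^{-3}+\exp(-p^{\delta/2}/8)\}\le1/p .
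\]

\medskip\noindent\emph{Step 7: the cycle.}
Let $W_i$ be the value of $W_{S_i}$ at $y$ and the rescaled columns $F_i$, with indices taken modulo $J+1$. For a rule of type (i), put $\psi_i=W_{i+1}/(W_i+W_{i+1})$, and put $\psi_i=1$ if both weights vanish. For a rule of type (ii), let $\psi_i$ be the indicator that $S_{i+1}$ is ranked above $S_i$. In both cases
\begin{equation}\label{eq:cycle}
\sum_{i=0}^J\psi_i\ge1 .
\end{equation}
For type (i), this follows from $\psi_i\ge W_{i+1}/\sum_lW_l$, and is trivial if all weights vanish. For type (ii), the lowest ranked of the $J+1$ distinct models loses to its successor.

For $i\ge1$, both $F_i$ and $F_{i+1}$ occur in design $i$. Locality gives $1-\pi_i^n(S_i)\ge\psi_i$. For $i=0$, \eqref{eq:second} shows that $\psi_0$ is a function of the second tuple in \eqref{eq:tv}. By \eqref{eq:dict} and locality, the same function of the first tuple is a lower bound for $1-\pi_0^n(S_0)$. Together with \eqref{eq:avg}, this gives
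\[
E\psi_i\le1-\mathcal C(\pi^n,K)+2/p,\qquad i=0,\dots,J .
\]
Summing over $i$ and using \eqref{eq:cycle} and $J\le L$ completes the proof. \qed

\bigskip\noindent\textbf{Proof of Theorem \ref{thm:emp}:}

Use the preceding construction with the same $H$, but with
\[
J=2,\quad\lambda=1/H,\quad h_1^2=H,\quad h_2=1,\quad t_2=t_1=t_0+\lceil(\epsilon+1/H)\bar s\rceil .
\]
Since $24H\le\Lambda$, we again have $\lambda\ge24\omega$, $\bar s/H\le M\le4\bar s/H$ and $H\le\bar s/2\le t_i\le\bar s$. We use only experiments $0$ and $2$. Their analysis in Steps 4--6 did not use \eqref{eq:ladder} or the gap between $t_1$ and $t_2$, so it still applies. Because of the factor $4$ in \eqref{eq:member}, experiment $2$ also belongs to $\Theta(K)$ with probability at least $1-1/p$ when it is built with $\theta/2$ in place of $\theta$.

Put $D_n=nt_1\theta^2$, so that $\bar s=o(D_n)$ and $D_n=o(n)$. Compute the residual sums of squares from the columns $F_i$ of Step 2. As $z$ is independent of $F_1,F_2$, and $e=z+\nu$ is independent of $F_0$,
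\[
\RSS_{S_i}=\|z\|^2-O_P(\bar s)\quad(i=1,2),\qquad
\RSS_{S_0}=\|z+\nu\|^2-O_P(\bar s)=\|z\|^2+D_n\{1+o_P(1)\}.
\]
If $f_n(t_0)=0$ or $f_n(t_1)=0$, then $\mathcal C(\pi^n,K)=0$. Otherwise, for both \eqref{eq:post} and \eqref{eq:post1}, the log odds of $S_i$ against $S_0$ are
\[
C_n+\tfrac\alpha2D_n\{1+o_P(1)\},\qquad i=1,2 .
\]
The number $C_n$ is nonrandom and does not depend on $i$ or $\theta$, and the remainder does not depend on $f_n$.

If $C_n\ge-\alpha D_n/4$, these log odds are at least $\alpha D_n/5$ with probability tending to one. By Step 6, the true model of experiment $0$ then has posterior probability $o_P(1)$. If $C_n<-\alpha D_n/4$, use experiment $2$ with $\theta/2$, which replaces $D_n$ by $D_n/4$. The log odds of the true model $S_2$ against $S_0$ are then at most $-\alpha D_n/9$ with probability tending to one. In either case, averaging over the design gives $\mathcal C(\pi^n,K)\to0$.

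For the last assertion, carry out the construction with $R$ rows in place of $n$. Append $n-R$ zero rows to the design and independent errors to the response. Multiply the design by $\sqrt{n/R}$ and divide the coefficients by the same number. This preserves \eqref{eq:betamin} and the bound involving $\omega$. The differences between residual sums of squares are unchanged, and each sum is still $n\{1+o_P(1)\}$, so the same argument applies. \qed

\bigskip
The upper bounds need two lemmas. Fix a point of $\Theta(K)$ and write $s=s^\star$. For a set $T$, define
\[
k=|S^\star\setminus T|,\quad m=|T|-s,\quad d=|S^\star\triangle T|=2k+m,\quad
r=\frac{\|(I-P_T)X\beta^\star\|}{\sigma_0},
\]
and $\Delta_T=(\RSS_T-\RSS_{S^\star})/\sigma_0^2$. Since $|S^\star\cup T|=s+k+m$, condition \eqref{eq:betamin} gives
\begin{equation}\label{eq:sep}
r^2\ge Kk\ell\qquad\text{whenever }k+m\le(1+\epsilon)s .
\end{equation}

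\begin{lemma}\label{lem:dev}
For each $T$ and $x>0$, with probability at least $1-3e^{-x}$,
\[
\Delta_T\ge r^2/2-m-6x-2\big(\sqrt{k+m}+\sqrt k\big)\sqrt x .
\]
For $x=2d\ell$ and $\ell\ge1$, the right side is at least $r^2/2-19d\ell$.
\end{lemma}

\begin{proof}
With $U=T\cap S^\star$,
\[
\Delta_T=r^2+2z^\top(I-P_T)X\beta^\star/\sigma_0-z^\top(P_T-P_U)z+z^\top(P_{S^\star}-P_U)z .
\]
The second term is $N(0,4r^2)$. With probability at least $1-e^{-x}$, it is at least $-2r\sqrt{2x}\ge-r^2/2-4x$. The quadratic forms are chi-squared with at most $k+m$ and exactly $k$ degrees of freedom, and Lemma \ref{lem:chi} applies to them. The last statement follows because $m$, $k$ and $k+m$ are at most $d$.
\end{proof}

The next lemma is a version of Maurey's sampling argument \cite{P81}.

\begin{lemma}\label{lem:maurey}
Let $Z$ have columns of unit norm, let $v$ be a vector, and let $D$ be a set of $2m$ coordinates. There is a vector $v'$ which equals $v$ outside $D$, vanishes on at least $m$ coordinates of $D$, and satisfies $\|Z(v-v')\|^2\le2\|v_D\|^2$.
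\end{lemma}

\begin{proof}
Split $D$ into $m$ pairs. In each pair $\{i,j\}$, use an independent fair coin to double one coordinate and set the other to zero. Then $E\|Z(v-v')\|^2=\sum_{\{i,j\}}\|v_iZ_i-v_jZ_j\|^2\le2\|v_D\|^2$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:upper}:}

Put $B=4000/\alpha$, so that $K\ge4B$. Divide the sets $T\ne S^\star$ with $|T|\le R$ and $X_T$ of full column rank into three classes:
\[
\text{(I) } m\ge\frac{k}{4\Lambda};\qquad
\text{(II) } m<\frac{k}{4\Lambda},\ r^2\ge Bk\ell;\qquad
\text{(III) } m<\frac{k}{4\Lambda},\ r^2<Bk\ell .
\]
In (I) we have $m\ge1$ and $d\le9\Lambda m$. In (II) and (III) we have $k\ge1$ and $d\le3k$.

\medskip\noindent\emph{Step 1: the structure of class (III).}
For $T$ in (III), \eqref{eq:sep} forces $k+m>(1+\epsilon)s$. Hence $m>\epsilon k$ and $m\ge1\ge k/\bar s$. Comparing with $m<k/(4\Lambda)$, we see that the class is empty unless $\Lambda=1/\omega$. In that case
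\[
1\le m<\omega s/4,\qquad k>s-m\ge s/2 .
\]
Let $Z=X/\sqrt n$, $\vartheta=\sqrt n\beta^\star/\sigma_0$ and $\kappa_0=\kappa((2+\epsilon)s)/\sqrt n\ge\omega$. Let $v^{(T)}$ be the vector supported in $T$ with $Zv^{(T)}=P_TZ\vartheta$. Then $\|Z(v^{(T)}-\vartheta)\|=r$ and $2r^2\le Kk\ell/2$. Also, $\kappa_0^2\|v-\vartheta\|^2\ge Kk\ell$ for every $v$ supported in $T$.

Apply Lemma \ref{lem:maurey} to $v^{(T)}$, with $D$ the $2m$ coordinates in $T$ of smallest absolute value. The resulting $v'$ has at most $s$ nonzero entries, so
\[
Kk\ell\le\|Z(v'-\vartheta)\|^2\le Kk\ell/2+4\|v^{(T)}_D\|^2 .
\]
Thus $\|v_D^{(T)}\|^2\ge Ks\ell/16$, and
\begin{equation}\label{eq:large}
(v_j^{(T)})^2\ge\frac{Ks\ell}{32m}\qquad\text{for all but at most $2m$ indices }j\in T .
\end{equation}

Next apply Lemma \ref{lem:maurey} to $u=v^{(T)}-\vartheta$, with $D$ the $2m$ coordinates in $S^\star\cup T$ of smallest absolute value. Since $2s<|S^\star\cup T|\le2s+m$, we have $\|u_D\|^2\le(m/s)\|u\|^2\le\|u\|^2/4$, and the resulting $u'$ has at most $2s$ nonzero entries. Therefore
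\[
\tfrac34\kappa_0^2\|u\|^2\le\|Zu'\|^2\le2r^2+\frac{4m}s\|u\|^2\le\Big(\frac{\kappa_0^2}2+\frac{4m}s\Big)\|u\|^2 ,
\]
which gives
\begin{equation}\label{eq:mlow}
s\le16\Lambda^2m .
\end{equation}

\medskip\noindent\emph{Step 2: counting class (III).}
Fix $m$ and $x>0$, and consider the members of (III) of size $s+m$ with $r^2\le x$. Sort them into at most $p^{2m}$ groups according to their $2m$ smallest labels. Two members $T,T'$ of one group satisfy $|T\cup T'|\le2s$, so $\omega^2\|v^{(T)}-v^{(T')}\|^2\le4x$. By \eqref{eq:large},
\[
|T\setminus T'|\le2m+\frac{128mx}{K\omega^2s\ell}.
\]
At most $p^{2j}$ sets can be reached from a given set by at most $j$ exchanges of labels. The number of sets under consideration is therefore at most
\[
p^{6m}e^{\xi_mx},\qquad\text{where }\xi_m=\frac{256m}{K\omega^2s}.
\]
Since $K\omega\ge20000/\alpha$ and $m<\omega s/4$, we have $\xi_m\le\alpha/300$ and $\xi_ms\le\Lambda m$. Summing over the members of (III) of size $s+m$,
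\begin{equation}\label{eq:sum}
\sum_Te^{-2\xi_mr^2}\le\int_0^\infty2\xi_me^{-2\xi_mx}\,p^{6m}e^{\xi_mx}\,dx=2p^{6m}.
\end{equation}

\medskip\noindent\emph{Step 3: a simultaneous bound.}
Put $x_T=2d\ell$ in (I) and (II), and $x_T=7m\ell+2\xi_mr^2$ in (III). At most $p^d$ sets have a given value of $d$. Together with \eqref{eq:sum}, this gives $\sum_Te^{-x_T}\le6/p$. Hence, with probability tending to one uniformly over $\Theta(K)$, the inequality of Lemma \ref{lem:dev} holds for all $T$ with $x=x_T$, and
\[
V:=(2b_0/\alpha+\RSS_{S^\star})/\sigma_0^2\in[n/2,2n].
\]
We work on this event. In (III), $2(\sqrt{k+m}+\sqrt k)\le5\sqrt s$, and \eqref{eq:mlow} gives
\[
5\sqrt{sx_T}\le5\sqrt{7sm\ell}+5\sqrt{2\xi_ms}\,r\le53\Lambda m\ell+r^2/8+100\Lambda m .
\]
Since also $12\xi_m\le1/8$, we obtain $\Delta_T\ge r^2/4-200\Lambda m\ell$ in (III).

\medskip\noindent\emph{Step 4: posterior odds.}
Suppose $\Delta_T\ge A_T-B_T$ with $A_T,B_T\ge0$. The last factor of \eqref{eq:post1} contributes at most $-\alpha A_T/8+4B_T$ to $\log\{\pi^n(T)/\pi^n(S^\star)\}$. The same holds for \eqref{eq:post} if $A_T,B_T\le n/4$. Indeed, $1+\Delta_T/V\ge(1+A_T/V)(1-B_T/V)$, so for large $n$
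\[
(a_0+\alpha n/2)\log(1+\Delta_T/V)\ge(a_0+\alpha n/2)\Big(\frac{A_T}{2V}-\frac{2B_T}V\Big)\ge\frac{\alpha A_T}8-4B_T .
\]
For large $n$, the other factors contribute at most $-(a-1)m\ell$ if $m\ge0$, and at most $(a+2)|m|\ell\le(a+2)k\ell$ if $m<0$. Using \eqref{eq:sep} when $m<0$, we get the following bounds.
\[
\begin{array}{l|c|c|c}
\text{class}&A_T&B_T&\text{bound on }\log\{\pi^n(T)/\pi^n(S^\star)\}\\ \hline
\text{(I)}&0&19d\ell&-315\Lambda m\ell\\
\text{(II)},\ m\ge0&2000k\ell/\alpha&57k\ell&-22k\ell\\
\text{(II)},\ m<0&10^4\Lambda k\ell/\alpha&57k\ell&-20\Lambda k\ell\\
\text{(III)}&r^2/4&200\Lambda m\ell&-199\Lambda m\ell-\alpha r^2/32
\end{array}
\]
All the $A_T$ and $B_T$ are $O(R\ell)=o(n)$, except $A_T$ in the third row. That one is $o(n)$ under the extra condition imposed for \eqref{eq:post}. Every entry of the last column is at most $-x_T$. Therefore $\pi^n(S^\star)\ge(1+6/p)^{-1}$ on the event of Step 3. \qed

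\bigskip\noindent\textbf{Proof of Proposition \ref{prop:test}:}

By Lemmas \ref{lem:chi} and \ref{lem:dev}, with probability tending to one uniformly, $3n/4\le\RSS_{S^\star}/\sigma_0^2\le2n$ and $\Delta_T\ge r^2/2-19d\ell$ for all $T$. For $T\supset S^\star$ with $|T|\le2R$, we then have $\RSS_{S^\star}-\RSS_T\le19\sigma_0^2|T\setminus S^\star|\ell$. By (B3), also $\RSS_T\ge n\sigma_0^2/2$ for large $n$. So $S^\star$ is accepted.

Now let $S\ne S^\star$ with $|S|\le s$, and put $T=S\cup S^\star$ and $k=|T\setminus S|\ge1$. By \eqref{eq:sep},
\[
\RSS_S-\RSS_T\ge\sigma_0^2\Delta_S\ge\sigma_0^2(K/2-38)k\ell>80\sigma_0^2k\ell\ge40k\ell\,\RSS_T/n .
\]
So $S$ is not accepted, and $\hat S=S^\star$. \qed

\section{Final Remarks}

Under our growth conditions, the order $C's^\star$ in the selection theorem of \cite{FG22} can be lowered to $(2+\epsilon)s^\star$, and even to $2s^\star$, at the cost of a factor of exact order $\Lambda$ in the squared signal strength. Without a lower bound on the singular value, every local rule pays this cost.

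For general local rules, Theorem \ref{thm:local} is sharp up to constants in the two cases of the Corollary. When the conditioning is the binding constraint and $\omega\to0$, it rules out consistency only for $K$ up to order $\Lambda^{1-\tau}$, for each fixed $\tau>0$. Taking $L$ of order $\log\log\Lambda$ reaches $\Lambda/\log\log\Lambda$, but the guaranteed error probability is then only of order $1/\log\log\Lambda$. We do not know whether a local rule can exploit this gap.

The lower bounds do not cover priors tuned on the whole design, or summaries such as the median probability model. It would be useful to know whether a prior on the model size that depends on $X$, but not on $y$, can make \eqref{eq:post} consistent with constant $K$ at $\epsilon=\omega=0$.

\end{document}
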